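\documentclass[11pt]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}

\title[The Worst-Case Value of the Warm-Up Clock]{The Worst-Case Value of the Warm-Up Clock in Stochastic Control with Delayed Activation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the on/off control problem with delayed activation of Bayer, Tempone and Wilkosz, on a uniform grid with $n$ steps per warm-up and with the device initially off. Its dynamic program carries a clock with $n+1$ values. We prove that some controller without a clock always costs at most $e/(e-1)$ times the optimum. We then allow an arbitrary finite memory, updated from the date and the current measurement. As $n\to\infty$, the worst-case factor still tends to $e/(e-1)$ for every fixed number $m\geq2$ of memory states. It is at least $4/3-o(1)$ with $n^{o(1)}$ states, and it can tend to one only with at least $n^{1-o(1)}$ states. The lower bounds use planar diffusions with unit noise, whose drift and cost parameters depend on $n$.
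\end{abstract}

\maketitle

\section{Introduction}

A large cooling plant has to run for some time before it delivers any service. During this warm-up it consumes energy, and an interruption cancels the progress made so far. Whether a warm-up is worth continuing therefore depends both on the weather and on the time at which the plant was started. A controller that knows only the weather and the position of the switch may pay for warm-ups that will finish too late, or abandon warm-ups that would have finished in time.

Bayer, Tempone and Wilkosz \cite{btw} model this situation as a switching problem driven by an exogenous diffusion. They restore the Markov property by adding a clock to the state, solve the problem on a time grid by regression, and prove that the exact grid values converge to the continuous-time value. If a warm-up takes $n$ steps, the capped clock has $n+1$ values, and each attainable value needs its own regressions at every date. Their experiments have $n=1$, whereas their convergence theorem lets $n$ tend to infinity. We ask how far this state space can be reduced. To make the question precise, we replace the clock by an arbitrary variable with $m$ values, updated from its previous value, the date and the current measurement, and consider
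\[
\rho(n,m)=\sup\frac{\text{least expected cost with $m$ memory states}}{\text{least expected cost with the clock}}.
\]
The supremum runs over all models of \cite{btw} on a uniform grid with $n$ steps per warm-up, started in the Off regime.

Several lines of work are related to this question. Impulse control with execution delay is treated in \cite{oksendal_sulem,bruder_pham}. The closest earlier work is that of Perninge \cite{perninge}, who limits the information in the feedback of a switching problem with delays and ramping in order to avoid the augmented state, and tests the resulting scheme numerically. Near-optimality of finite-memory policies for a fixed partially observed model is studied in \cite{yu_bertsekas,kara_yuksel}. We are not aware of an earlier model-independent guarantee for discarding the warm-up clock, or of an earlier lower bound on the memory needed to replace it.

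The proofs borrow the following ideas. Conditioning an optimal action on the current state goes back to Derman and Strauch \cite{derman_strauch}. It loses nothing when the state includes the clock \cite[Appendix A]{btw}; here we leave the clock out. We round the conditional probability at a random threshold from a truncated interval, as is done for prize-collecting problems \cite[Section 5.7]{williamson_shmoys}. The geometric weights of our first lower bound, and the constants they produce, are familiar from randomized rent-or-buy problems \cite{karlin}, although our benchmark has no knowledge of the future. The second lower bound rests on the known difficulty of comparing two integers by one-way communication \cite{mnsw}, and uses the standard entropy argument for augmented indexing \cite{antv,bjkk}.

We obtain three results. First, in every such model there is a controller that uses only the date, the current measurement and the position of the switch, and costs at most $e/(e-1)\approx1.582$ times the optimum (Theorem \ref{thm:upper}). Second, this constant is sharp, and no bounded amount of additional memory improves it (Theorem \ref{thm:sharp}):
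\[
\lim_{n\to\infty}\rho(n,m_n)=\frac{e}{e-1}
\qquad\text{if }2\leq m_n\leq(\log n)^{o(1)}.
\]
Finally, with $H^{-1}$ the inverse of the binary entropy on $[0,1/2]$, we show for $0\leq\gamma<1$ that
\[
\liminf_{n\to\infty}\rho(n,m_n)\geq1+\tfrac23H^{-1}(1-\gamma)
\qquad\text{if }2\leq m_n\leq n^{\gamma+o(1)}
\]
(Theorem \ref{thm:linear}). Thus the $n+1$ clock values of \cite{btw} cannot be replaced by $n^\gamma$ memory states, for any $\gamma<1$, without losing a constant factor on some models. The lower bounds are worst-case statements. Their drift and costs depend on $n$, and they make no claim about the calibrated Ornstein--Uhlenbeck model of \cite{btw}.

Section 2 states the discrete problem and defines finite-memory controllers. Section 3 constructs the controller without a clock. Section 4 reduces lower bounds to finite scenarios with a single request for service, and Section 5 constructs two such scenarios. The realization of a finite Markov chain by a diffusion is deferred to the appendix.

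\section{Formulation of the Finite-Memory Problem}

The environment is the solution of
\[
dX(t)=b(t,X(t))\,dt+\sigma(t,X(t))\,dW(t),\qquad X(0)=x_0\in\R^d.
\]
As in \cite{btw}, the coefficients are Borel, and are Lipschitz with linear growth in $x$, uniformly in $t$. Service is required when $X$ lies in an open set $\mathcal F$ with Lipschitz boundary, and $X$ spends zero time on $\partial\mathcal F$. Running the device costs $C_1>0$ per unit time, missing service costs $C_2>0$ per unit time, and each switch costs $c>0$.

We fix a step $h>0$, a horizon $T=Kh$ and a warm-up time $\tau=nh$, with positive integers $K$ and $n$, and write $X_k=X(kh)$. A \emph{control} is a sequence $a_0,\dots,a_{K-1}\in\{0,1\}$, where $a_k$ is a Borel function of $X_0,\dots,X_k$ and is applied on $(kh,(k+1)h]$. We set $a_k=0$ for $k<0$. The device is operational during step $k$ exactly when $a_{k-n}=\dots=a_k=1$. Hence the cost in \cite[Section 3]{btw} is
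\begin{equation}\label{eq:cost}
J(a)=\E\sum_{k=0}^{K-1}\Bigl[C_1ha_k+c|a_k-a_{k-1}|
+g_k(X_k)\Bigl(1-\min_{k-n\leq j\leq k}a_j\Bigr)\Bigr],
\end{equation}
where
\[
g_k(x)=C_2\,\E\Bigl[\int_{kh}^{(k+1)h}\one_{\mathcal F}(X(t))\,dt\Bigm|X_k=x\Bigr].
\]
Let $V=\inf_aJ(a)$. The capped clock, counted in steps, is
\[
z_0=0,\qquad z_{k+1}=a_k\min(z_k+1,n).
\]
By dynamic programming, $V$ is attained by a control for which $a_k$ is a function of $(X_k,z_k)$.

Let $m\geq2$. An \emph{$m$-state controller} has a memory $M_k\in\{0,\dots,m-1\}$ and acts by
\begin{equation}\label{eq:controller}
M_{-1}=0,\qquad (a_k,M_k)=\varphi_k(X_k,M_{k-1}).
\end{equation}
The Borel maps $\varphi_k$ are arbitrary and may depend on all data of the model. The controller is \emph{clock-free} if $M_k=a_k$. We denote the infimum of $J$ over $m$-state controllers by $V_m$. Independent randomization would not lower $V_m$, since one can condition on it. Finally,
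\[
\rho(n,m)=\sup\frac{V_m}{V},
\]
where the supremum is over all the above data with $\tau=nh$ and $V>0$. This quantity is nonincreasing in $m$, and the choice $M_k=z_{k+1}$ gives $\rho(n,n+1)=1$.

\section{Control Without the Clock}

\subsection{Structure of an optimal control}

Let $\ell$ be the largest integer with $C_1h(K-\ell)\geq c$. Then $\ell\leq K-1$. After date $\ell$, a shutdown costs more than all the remaining energy.

\begin{lemma}\label{lem:structure}
There are Borel sets $S_k\subset\R^d$ and an optimal control $a$ such that
\begin{enumerate}
\item[(S1)] $a_k=1$ if $X_k\in S_k$, and $a_k\leq a_{k-1}$ if $X_k\notin S_k$;
\item[(S2)] $a_k\geq a_{k-1}$ for $k>\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Bellman recursion is $v_K=0$ and $v_k(x,z)=\min_{\alpha\in\{0,1\}}Q_k(x,z,\alpha)$, where
\begin{align*}
Q_k(x,z,\alpha)={}&C_1h\alpha+c|\alpha-\one_{\{z>0\}}|+g_k(x)(1-\alpha\one_{\{z=n\}})\\
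&+\E\bigl[v_{k+1}(X_{k+1},\alpha\min(z+1,n))\mid X_k=x\bigr].
\end{align*}
By backward induction, $v_k(x,\cdot)$ is nonincreasing on $\{1,\dots,n\}$. It follows that $Q_k(x,z,1)-Q_k(x,z,0)$ is nonincreasing in $z\in\{0,\dots,n\}$. Choose the action $1$ exactly when this difference is nonpositive, and let $S_k$ be the set of $x$ for which this happens at $z=0$. This gives (S1).

Now let $k>\ell$ and $z\geq1$. Remaining On until the end minimizes every later penalty and has the further cost $C_1h(K-k)<c$. It is therefore strictly better than switching Off, which gives (S2).
\end{proof}

Suppose that $\ell\geq0$, and let $\mathcal G_k$ be the $\sigma$-field generated by $(X_j)_{j\geq k}$. Every control satisfying (S1) and (S2) with these sets $S_k$ has the cost
\begin{equation}\label{eq:decomposition}
J(a)=\E\Bigl[\sum_{k=0}^{\ell}\beta_ka_k+\sum_{k=-1}^{\ell}\Theta_k(1-a_k)
+\sum_{k=0}^{K-1}g_k(X_k)\Bigl(1-\min_{k-n\leq j\leq k}a_j\Bigr)\Bigr],
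\end{equation}
where
\begin{align*}
\beta_k&=C_1h,&\Theta_k&=2c\,\one_{\{X_{k+1}\in S_{k+1}\}}\qquad(k<\ell),\\
\beta_\ell&=C_1h(K-\ell)-c,&\Theta_\ell&=\bigl(c+C_1h(K-\nu)\bigr)\one_{\{\nu<K\}}.
\end{align*}
Here $\nu$ is the first date $k>\ell$ with $X_k\in S_k$, and $\nu=K$ if there is none. Indeed, by (S1) a start occurs at date $k$ exactly when $X_k\in S_k$ and $a_{k-1}=0$. The number of switches up to date $\ell$ is twice the number of starts minus $a_\ell$. Afterwards the device stays On if $a_\ell=1$, and is On from date $\nu$ if $a_\ell=0$.

The coefficients in \eqref{eq:decomposition} are nonnegative and do not depend on the control, and $\Theta_k$ is $\mathcal G_k$-measurable for $k\geq0$.

\subsection{Rounding the conditional probability of running}

Fix $a$ and $S_k$ as in Lemma \ref{lem:structure}, and let
\[
p_k(x)=\PP(a_k=1\mid X_k=x).
\]
We choose Borel versions with $p_k=1$ on $S_k$ and $p_0=\one_{S_0}$. The past and the future of $X$ are conditionally independent given the present, so
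\begin{equation}\label{eq:markov}
\E[a_k\mid\mathcal G_k]=p_k(X_k).
\end{equation}
For $\eta\in[0,1)$ define a clock-free controller by
\begin{equation}\label{eq:rule}
a^\eta_k=
\begin{cases}
1&\text{if }X_k\in S_k,\\
0&\text{if }k\leq\ell\text{ and }p_k(X_k)\leq\eta,\\
a^\eta_{k-1}&\text{otherwise.}
\end{cases}
\end{equation}
It satisfies (S1) and (S2). A single wrong shutdown can spoil a whole warm-up, so its errors must be controlled simultaneously over a window of dates. We do this by running the proof of Doob's maximal inequality backward in time.

\begin{lemma}\label{lem:maximal}
Let $0\leq i\leq k<K$, and let $\Theta\geq0$ be $\mathcal G_k$-measurable. Then
\[
\E\Bigl[\Theta\Bigl(1-\min_{i\leq j\leq k}a^\eta_j\Bigr)\Bigr]
\leq\frac1{1-\eta}\,\E\Bigl[\Theta\Bigl(1-\min_{i\leq j\leq k}a_j\Bigr)\Bigr].
\]
\end{lemma}

\begin{proof}
Call $j\in\{0,\dots,k\}$ \emph{critical} if $p_j(X_j)\leq\eta$ and $X_l\notin S_l$ for all $l$ with $j<l\leq i$. The second condition is empty for $j\geq i$. Let $E_j$ be the event that $j$ is the last critical date. These events are disjoint, and $E_j\in\mathcal G_j$.

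Suppose that $a^\eta_l=0$ for some $l\in[i,k]$. Let $j\geq0$ be the first date such that $a^\eta$ vanishes on $[j,l]$. Then $X_u\notin S_u$ for $j\leq u\leq l$. Moreover $p_j(X_j)\leq\eta$, either because $j=0$ and $p_0=\one_{S_0}$, or because the controller shuts down at date $j$. Thus $j$ is critical, and one of the events $E_0,\dots,E_k$ occurs.

On the other hand, if $j$ is critical and $a_j=0$, then $a_{\max(i,j)}=0$ by (S1). Since $\Theta\one_{E_j}$ is $\mathcal G_j$-measurable, \eqref{eq:markov} gives
\begin{align*}
\E\Bigl[\Theta\Bigl(1-\min_{i\leq j\leq k}a_j\Bigr)\Bigr]
&\geq\sum_{j=0}^k\E\bigl[\Theta\one_{E_j}(1-a_j)\bigr]
=\sum_{j=0}^k\E\bigl[\Theta\one_{E_j}(1-p_j(X_j))\bigr]\\
&\geq(1-\eta)\,\E\Bigl[\Theta\Bigl(1-\min_{i\leq j\leq k}a^\eta_j\Bigr)\Bigr].\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:upper}
In every model of Section 2 there is an $\eta\in[0,1-1/e]$ for which the clock-free controller \eqref{eq:rule} satisfies
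\[
J(a^\eta)\leq\frac e{e-1}\,V.
\]
In particular, $\rho(n,m)\leq e/(e-1)$ for all $n\geq1$ and $m\geq2$.
\end{theorem}

\begin{proof}
If $\ell<0$, then $a^\eta=a$. Otherwise put $\kappa=e/(e-1)$ and average over $\eta$ uniformly in $[0,1/\kappa]=[0,1-1/e]$. For $0\leq k\leq\ell$ we have $a^\eta_k\leq\one_{\{p_k(X_k)>\eta\}}$, and hence
\[
\kappa\int_0^{1/\kappa}\E a^\eta_k\,d\eta\leq\kappa\,\E p_k(X_k)=\kappa\,\E a_k.
\]
This bounds the first sum in \eqref{eq:decomposition}. In the other two sums, the terms involving a negative date are the same for $a$ and $a^\eta$. Lemma \ref{lem:maximal} applies to all remaining terms, with $i=k$ or $i=k-n$, and the average of its constant is
\[
\kappa\int_0^{1-1/e}\frac{d\eta}{1-\eta}=\kappa.
\]
The average of $J(a^\eta)$ is therefore at most $\kappa J(a)=\kappa V$.
\end{proof}

The proof uses only the Markov property of $(X_k)$ and the nonnegativity of $g_k$. The controller is built from an optimal control, so the theorem concerns the memory needed to operate the device and does not by itself give a faster way of computing a policy.

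\section{Reduction to Finite Scenarios}

\subsection{From Markov chains to diffusions}

Let $(Y_k)_{0\leq k<K}$ be a possibly time-inhomogeneous Markov chain with finitely many states and a deterministic initial state. At each date, mark some of its states as \emph{demand states}. Define $V^Y$ and $V_m^Y$ as in Section 2, with $h=1$, with $Y_k$ in place of $X_k$, and with $g_k$ equal to $C_2$ on the demand states and zero elsewhere.

\begin{proposition}\label{prop:embedding}
For every $\varepsilon>0$ there is a model of Section 2 with the same $n,K,C_1,C_2,c$ and with
\[
h=1,\qquad d=2,\qquad\sigma=\mathrm{Id},\qquad\mathcal F=\{x:x_1>0\},
\]
such that $V\leq V^Y+\varepsilon$ and $V_m\geq V_m^Y-\varepsilon$ for all $m\geq2$.
\end{proposition}

\begin{proof}
See Appendix \ref{app:embedding}. The main point is that the position of the diffusion must reveal almost nothing about the earlier states of the chain beyond what the current state reveals.
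\end{proof}

\subsection{Scenarios with a single request}

A \emph{scenario} is a finite-state Markov chain $(Y_k)_{0\leq k<2n}$ together with the following objects.
\begin{itemize}
\item A quiet state $\circ$ and a random \emph{alarm date} $A\in\{0,\dots,n-1\}$, such that $Y_k=\circ$ exactly when $k<A$.
\item A random \emph{deadline} $L\in\{0,\dots,n-1\}$, which is a function of $Y_k$ for each $k\geq n$.
\item \emph{Prices} $\lambda_k=\lambda_k(Y_k)\in(0,1]$ for $k\geq A$. They are nonincreasing along every path and equal a constant $\lambda_*$ for $k\geq n$.
\item A constant \emph{penalty} $\pi>0$.
\end{itemize}
Service is requested at date $L+n$, so $L$ is the last date at which a successful warm-up can begin. A control adapted to $Y$ is called \emph{patient} if it vanishes before $A$. Its scenario cost is
\[
\Gamma(a)=\E\Bigl[\sum_{k=A}^{2n-1}\lambda_ka_k+\pi\Bigl(1-\min_{L\leq k\leq L+n}a_k\Bigr)\Bigr].
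\]
The original problem has a constant energy price and permits early starts. We produce both the varying prices and the patience constraint by making the scenario rare and cancelling it at random.

\begin{proposition}\label{prop:scenario}
Let $\Gamma^-,\Gamma^+>0$. Suppose that, in some scenario, one patient control has cost at most $\Gamma^+$, while every patient control generated by an $m$-state controller has cost at least $\Gamma^-$. Then $\rho(n,m)\geq\Gamma^-/\Gamma^+$.
\end{proposition}

\begin{proof}
Choose $\varepsilon\in(0,1)$ with $\varepsilon\Gamma^-\leq1-\varepsilon$, and let $\xi$ be uniform on $[0,1]$ and independent of $Y$. We define a process $\widehat Y$ on the $K=2n+1$ dates $-1,\dots,2n-1$, with $\widehat Y_{-1}=\circ$. If $\xi>\varepsilon\lambda_A$, it remains in $\circ$ forever. Otherwise it follows $Y$ until the first date $k>A$ with $\xi>\varepsilon\lambda_k$, at which it enters a new absorbing state $\dagger$.

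This process is Markov. Only one history leads to $\circ$ at a given date, and $\dagger$ is absorbing. Given a history ending at date $k$ in any other state $y$, the variable $\xi$ is uniform on $[0,\varepsilon\lambda_k(y)]$ and independent of the future of $Y$, whose law depends only on $(k,y)$.

A state of the scenario is a demand state at date $k$ if $k\geq n$ and its deadline equals $k-n$. Put $C_1=1$ and $C_2=\pi/\lambda_*$. Given $Y$, the process $\widehat Y$ is still following it at a date $k\geq A$ with probability $\varepsilon\lambda_k$. If we apply the given patient control while this is so, and stay Off in $\circ$ and $\dagger$, we obtain
\[
V^{\widehat Y}\leq\varepsilon\Gamma^++cK.
\]

Now take an $m$-state controller for $\widehat Y$. If it is ever On along the path that remains in $\circ$, its cost is at least $1-\varepsilon\geq\varepsilon\Gamma^-$. Otherwise it generates a patient control $a$ when it is run on $Y$. Its memory after date $-1$ is deterministic, so $a$ has the form \eqref{eq:controller}. It takes the same actions on $\widehat Y$ as on $Y$ for as long as the two processes agree, and so its cost is at least $\varepsilon\Gamma(a)\geq\varepsilon\Gamma^-$. Hence $V_m^{\widehat Y}\geq\varepsilon\Gamma^-$.

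Shift the dates by one and apply Proposition \ref{prop:embedding} with an arbitrarily small error. The resulting models have $V_m>0$, and thus $V>0$ by Theorem \ref{thm:upper}. Letting $c\downarrow0$ proves the claim.
\end{proof}

\section{Lower Bounds for Finite-Memory Controllers}

\subsection{Sharpness of the constant}

\begin{theorem}\label{thm:sharp}
Let $r\geq2$ be an integer, and let $2\leq m_n=o\bigl((\log n)^{1/(r-1)}\bigr)$. Then
\[
\liminf_{n\to\infty}\rho(n,m_n)\geq\frac1{1-(1-1/r)^r}.
\]
Consequently $\rho(n,m_n)\to e/(e-1)$ whenever $2\leq m_n\leq(\log n)^{o(1)}$, and in particular for every constant $m_n=m\geq2$.
\end{theorem}

In the scenario below, the deadline has already passed when the alarm is raised. It then has $r$ chances to be postponed, each of probability $1/r$. A controller with enough memory saves energy until the first postponement. To prevent this, we encode a postponement as a change in one digit of the deadline. The position of this digit disappears from the state at the moment of the change, and the low digits are redrawn at the same time.

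\begin{proof}
\emph{Step 1: the deadlines.} Put $q=1-1/r$, and fix integers $B\geq3$ and $D\geq2$. Let
\[
G_s=D+D^2+\dots+D^{s-1}\quad(1\leq s\leq r),\qquad G_1=0,\qquad N=G_r,
\]
and assume that $B^{N+1}\leq n$. We identify integers in $[0,B^{N+1})$ with their digits in base $B$, at the positions $0,\dots,N$. Define random positions $w_1<\dots<w_r=N$ by taking the gaps $w_{s+1}-w_s$ independent and uniform on $\{1,\dots,D^s\}$. Then
\begin{equation}\label{eq:positions}
0\leq w_s-G_s\leq w_1\qquad(1\leq s\leq r).
\end{equation}
Let $L_0$ have the digit $0$ at $w_1,\dots,w_r$ and independent uniform digits elsewhere. Independently, let $R_1,\dots,R_r$ be independent Bernoulli variables with $\PP(R_s=0)=q$. We obtain $L_s$ from $L_{s-1}$ by setting the digit at $w_s$ to $(B-1)R_s$ and redrawing all digits at positions below $w_s-G_s$, independently and uniformly. The deadline is $L=L_r$.

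For $1\leq s\leq r$ define the dates
\[
P_s=B^{w_s}\lfloor L_0/B^{w_s}\rfloor,\qquad
U_{s-1}=P_s+B^{w_s},\qquad
A_s=P_s+(B-1)B^{w_s},
\]
and put $U_r=B^{N+1}$ and $U_{r+1}=2n$. Since $L_0$ has the digit $0$ at $w_s$, we have $[P_s,P_s+B^{w_s+1})\subset[P_{s+1},U_s)$ for $s<r$. Therefore
\begin{equation}\label{eq:order}
U_0<A_1<U_1<\dots<A_r<U_r\leq n,\qquad U_s-A_s\leq B^{w_{s+1}}\quad(1\leq s<r).
\end{equation}
By \eqref{eq:positions}, no digit at a position $\geq w_1$ is ever redrawn. Thus
\[
B^{w_s}\lfloor L/B^{w_s}\rfloor=P_s+(B-1)\sum_{j=s}^rR_jB^{w_j},
\]
and so
\begin{equation}\label{eq:deadline}
L\geq A_s\ \text{ if }R_s=1,\qquad L<U_{s-1}\ \text{ if }R_s=\dots=R_r=0.
\end{equation}

\emph{Step 2: the scenario.} Let $Z_s=(s,L_s,w_{s+1},\dots,w_r)$ for $0\leq s\leq r$. The alarm date is $A=A_1$. We put $Y_k=Z_0$ on $[A_1,U_1)$, and $Y_k=Z_s$ on $[U_s,U_{s+1})$ for $1\leq s\leq r$.

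For $s<r$, the integers $L_s$ and $L_0$ agree at all positions $\geq w_{s+1}$. Hence $Z_s$ determines the dates $U_j$ with $j\geq s$ and $A_j$ with $j>s$. Also, $Z_{s+1}$ is a function of $Z_s$, of $R_{s+1}$ and of newly drawn digits. It follows that $Y$ is a Markov chain.

We call $[U_s,A_{s+1})$ \emph{stage $s$}, for $0\leq s<r$. It contains $(B-2)B^{w_{s+1}}$ dates. Take the penalty $\pi=1$, and for $1\leq s<r$ put
\[
\omega_s=(1-q)q^{r-s},\qquad
\lambda_k=\frac{\omega_s}{(B-2)B^{w_{s+1}}}\quad\text{for }A_s\leq k<A_{s+1}.
\]
Running throughout stage $s$ then costs $\omega_s$. The ratio of each of these prices to the preceding one is at most $1/(qB)<1$. From date $A_r$ on, the price is a constant $\lambda_*\leq1/(2nB)$ that lies below all possible earlier prices. Each price is a function of the date and the current state, so we have defined a scenario. Its weights satisfy
\begin{equation}\label{eq:weights}
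q^{r-j}+\sum_{s=j+1}^{r-1}\omega_s=q\quad(0\leq j<r),\qquad
\sum_{s=1}^{r-1}\omega_sq^s=q^{r+1}.
\end{equation}

\emph{Step 3: a control with full memory.} The variable $R_s$ can be read from $Z_{s-1}$ and $Z_s$, so the history reveals it at date $U_s$. Consider the control that is On from $A_1$ onward, except during those stages $s\geq1$ for which $R_1=\dots=R_s=0$. If $s$ is the first index with $R_s=1$, it is On without interruption from $A_s$, and it meets the request by \eqref{eq:deadline}. It thus pays the penalty with probability at most $q^r$. By \eqref{eq:order}, its energy cost outside the stages is at most $\sum_s\omega_s/(B-2)+2n\lambda_*\leq2/(B-2)$. By \eqref{eq:weights}, its total cost is at most
\begin{equation}\label{eq:plus}
q^r+\sum_{s=1}^{r-1}\omega_s(1-q^s)+\frac2{B-2}=q(1-q^r)+\frac2{B-2}.
\end{equation}

\emph{Step 4: a small memory does not detect the postponements.} Fix an $m$-state controller that generates a patient control $a$. Let $\chi_s$ be the indicator that it is On throughout stage $s$, and write $\chi=(\chi_1,\dots,\chi_{r-1})$ and $R=(R_1,\dots,R_r)$. We claim that changing one coordinate of $R$ changes the conditional law of $\chi$ given $R$ by at most
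\begin{equation}\label{eq:delta}
\delta=2\Bigl(\frac{2m(2B)^r}{D}\Bigr)^{1/2}
\end{equation}
in total variation.

The record $O_s=(M_{U_s-1},\chi_1,\dots,\chi_{s-1})$ takes at most $m2^r$ values. By \eqref{eq:controller}, $O_1$ is a function of $Z_0$, and $O_{s+1}$ is a function of $(O_s,Z_s)$ for $1\leq s<r$. Since $\chi$ is part of $O_r$, it does not depend on $R_r$.

Consider two fixed values of $R$ that differ only in a coordinate $s<r$. The later evolution from $(O_s,Z_s)$ is the same for both, so it suffices to compare the two laws of this pair. Use the same $Z_0$ and the same redrawn digits in both cases. Then $(O_s,Z_{s-1})$ is common to them. Write $L_s^0$ and $L_s^1$ for the two values of $L_s$. We condition on $w_{s+1},\dots,w_r$, which leaves $w_s$ uniform on $D^s$ values.

For each value $o$ of the record, let $f_o$ be an arbitrary function from digit strings to $[0,1]$. Let $f_{o,u}$ be its average over the digits at positions below $u$, and put
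\[
\Delta_{o,w}=f_{o,w-G_s}-f_{o,w+1}.
\]
The digits redrawn in $L_s^i$ are uniform given $(O_s,Z_{s-1})$, so
\[
\E f_{O_s}(L_s^i)=\E f_{O_s,w_s-G_s}(L_s^i)\qquad(i=0,1).
\]
Moreover, $L_s^0$ and $L_s^1$ agree at all positions above $w_s$, so $f_{O_s,w_s+1}$ takes the same value at both. Consequently
\begin{equation}\label{eq:test}
\bigl|\E f_{O_s}(L_s^0)-\E f_{O_s}(L_s^1)\bigr|
\leq\sum_{i=0}^1\Bigl(\sum_o\E\bigl[\Delta_{o,w_s}(L_s^i)^2\bigr]\Bigr)^{1/2}.
\end{equation}

Let $\|\cdot\|$ be the $L^2$ norm for the uniform law on digit strings. Given all positions $w_1,\dots,w_r$, the digits of $L_s^i$ at the other positions are independent and uniform. Its conditional law thus has density at most $B^r$ with respect to the uniform law, and
\[
\E\bigl[\Delta_{o,w_s}(L_s^i)^2\bigr]\leq\frac{B^r}{D^s}\sum_w\|\Delta_{o,w}\|^2,
\]
where $w$ runs over the possible values of $w_s$. The martingale differences $f_{o,u}-f_{o,u+1}$ are orthogonal, and their squared norms sum to at most one. Therefore
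\[
\sum_w\|\Delta_{o,w}\|^2=\sum_w\sum_{u=w-G_s}^{w}\|f_{o,u}-f_{o,u+1}\|^2\leq G_s+1\leq2D^{s-1}.
\]
Inserting these bounds in \eqref{eq:test} proves the claim.

\emph{Step 5: the cost of a small memory.} Changing the coordinates of $R$ one at a time shows that the law of $(\chi,R)$ is within $r\delta$ of the product of its marginals. Patience gives $\chi_0=0$. Let $j^*$ be the last index in $\{0,\dots,r-1\}$ with $\chi_{j^*}=0$.

If $R_s=0$ for all $s>j^*$, then $L<U_{j^*}$ by \eqref{eq:deadline}. In this case the controller is Off at some date between $L$ and $n$, and it pays the penalty. Under the product law this event has probability $\E q^{r-j^*}$. The controller also pays for all stages after $j^*$. By \eqref{eq:weights},
\begin{equation}\label{eq:minus}
\Gamma(a)\geq\E\Bigl[q^{r-j^*}+\sum_{s=j^*+1}^{r-1}\omega_s\Bigr]-r\delta=q-r\delta.
\end{equation}

Finally, fix $r$ and $B$, and for large $n$ take $D=\lfloor(\frac12\log_Bn)^{1/(r-1)}\rfloor$. Then $N+1\leq2D^{r-1}\leq\log_Bn$, as required in Step 1. The assumption on $m_n$ makes \eqref{eq:delta} tend to zero. Proposition \ref{prop:scenario}, \eqref{eq:plus} and \eqref{eq:minus} give
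\[
\liminf_{n\to\infty}\rho(n,m_n)\geq\frac q{q(1-q^r)+2/(B-2)}.
\]
Letting $B\to\infty$ proves the first assertion. If $m_n\leq(\log n)^{o(1)}$, it applies for every $r$. The second assertion follows by letting $r\to\infty$ and using Theorem \ref{thm:upper}.
\end{proof}

\subsection{Memory required for near-optimality}

Let $H(p)=-p\log_2p-(1-p)\log_2(1-p)$, and let $H^{-1}:[0,1]\to[0,1/2]$ be the inverse of its restriction to $[0,1/2]$.

\begin{theorem}\label{thm:linear}
Let $0\leq\gamma<1$ and $2\leq m_n\leq n^{\gamma+o(1)}$. Then
\[
\liminf_{n\to\infty}\rho(n,m_n)\geq1+\tfrac23H^{-1}(1-\gamma).
\]
In particular, the limit inferior is at least $4/3$ if $m_n=n^{o(1)}$. A sequence with $\rho(n,m_n)\to1$ must satisfy $m_n\geq n^{1-o(1)}$.
\end{theorem}

\begin{proof}
Put $N=\lfloor\log_2(n/\log n)\rfloor$ and $\theta=2^N/n$, so that $\theta\to0$ and $N/\log_2n\to1$. Let $A$ be uniform on $\{0,\dots,2^N-1\}$, with binary digits $A[0],\dots,A[N-1]$. Let $I$ be independent and uniform on $\{0,\dots,N-1\}$. The deadline $L$ has the digits of $A$ above position $I$, the digit $0$ at $I$, and the digit $1$ at all lower positions. Thus $A\leq L$ exactly when $A[I]=0$.

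Put $Y_k=(0,A)$ for $A\leq k<2^N$, and $Y_k=(1,L)$ for $k\geq2^N$. With the constant price $1/n$ and the penalty $\pi=2$, this is a scenario. One patient control starts at $A$, shuts down at date $2^N$ if $A>L$, and otherwise runs through date $L+n$. Its cost is at most
\[
\theta+\tfrac12\cdot1+\tfrac12\cdot2=\tfrac32+\theta.
\]

Now let an $m_n$-state controller generate a patient control $a$. Its memory $M=M_{2^N-1}$ is a function of $A$. Let $\chi$ be the indicator that it is On at all dates $2^N,\dots,L+n$. This is a function of $(M,L)$. The energy cost is at least $\chi-\theta$, and the request is missed unless $\chi=1$ and $A[I]=0$. Checking the four cases gives
\[
\chi+2\bigl(1-\chi(1-A[I])\bigr)=1+A[I]+\one_{\{1-\chi\neq A[I]\}}.
\]
Hence $\Gamma(a)\geq\frac32+p-\theta$, where $p=\PP(1-\chi\neq A[I])$.

Given $I=i$, the variable $1-\chi$ estimates $A[i]$ from $M$ and the digits of $A$ above $i$. Let $p_i$ be its error probability, so that $p$ is the average of the $p_i$. Write $\mathsf H$ for Shannon entropy in bits. The chain rule, Fano's inequality and the concavity of $H$ yield
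\begin{align*}
N-\log_2m_n\leq\mathsf H(A\mid M)
&=\sum_{i=0}^{N-1}\mathsf H\bigl(A[i]\bigm|M,A[i+1],\dots,A[N-1]\bigr)\\
&\leq\sum_{i=0}^{N-1}H(p_i)\leq NH(p).
\end{align*}
Thus $p\geq H^{-1}(1-\gamma)-o(1)$, uniformly over the controllers, and Proposition \ref{prop:scenario} gives the bound. The last assertion follows because $H^{-1}(1-\gamma)>0$ for every $\gamma<1$ and $\rho(n,\cdot)$ is nonincreasing.
\end{proof}

\begin{remark}
The models behind Theorem \ref{thm:linear} have $C_2/C_1=2n$. Any example in which $m$ states lose a constant factor needs a ratio $C_2/C_1$ at least of order $m$, because
\[
V_m\leq\Bigl(1+\frac{C_2}{C_1(m-1)}\Bigr)V.
\]
To see this, put $j=\lceil n/(m-1)\rceil$. Postpone each start of an optimal control to the first multiple of $j$ at or after it, and omit the On period if it has ended by then. Energy and switching costs do not increase. The additional penalty is at most $C_2h(j-1)$ for each On period of more than $n$ steps, and such a period already costs at least $C_1hn$. By dynamic programming, the best control that starts only at multiples of $j$ is a feedback of $(X_k,z_k)$. At each date its clock is $0$, or $n$, or one of at most $m-1$ intermediate values.

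This gives the bound for $m+1$ states, and so a first version of the inequality with $V_{m+1}$ on the left. To save one state, we shift the permitted starting dates by a uniformly chosen residue and use the spacing $j=\lceil n/(m-2)\rceil$ when $m\geq3$. The mean postponement is then $(j-1)/2\leq n/(2(m-2))\leq n/(m-1)$, and the clock takes at most $m$ values at each date. Some residue therefore attains the displayed bound. For $m=2$, the bound follows from Theorem \ref{thm:upper} if $C_2\geq C_1$, while for $C_2<C_1$ it is optimal to remain Off.
\end{remark}

\section{Conclusion}

We have determined the worst-case value of the warm-up clock in the uniform-grid problem of \cite{btw}, started in the Off regime. Discarding the clock costs a factor of at most $e/(e-1)$. As the grid is refined, no bounded memory of the form \eqref{eq:controller} gives a better guarantee. A guarantee tending to one requires $n^{1-o(1)}$ memory states, so the size of the clock is optimal up to a factor $n^{o(1)}$ for this purpose.

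We have not determined the limiting ratio for memory sizes between $(\log n)^{o(1)}$ and $n^{1-o(1)}$. The lower bounds also do not cover controllers that may consult earlier measurements in addition to their finite memory. It remains open how much the clock is worth within a restricted family of environments, such as forecast-tracking Ornstein--Uhlenbeck processes.

\appendix

\section{Proof of Proposition \ref{prop:embedding}}\label{app:embedding}

Fix a small $\delta>0$. Choose $\Lambda$ so large that a standard Brownian motion leaves $[-\Lambda/4,\Lambda/4]$ before time one with probability at most $\delta$. At each date, label the states of the chain by distinct odd multiples of $\Lambda$, positive exactly for the demand states. Let $\Pi_k(i,j)$ be the transition probabilities, with an arbitrary transition added for the last step. Put $x_0=(Y_0,0)$ and
\[
\mathcal B_i=(i,0)+[-\Lambda/4,\Lambda/4]^2,\qquad I_i=[i-\Lambda/2,i+\Lambda/2].
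\]

Fix a date $k$. The intervals $I_i$ are disjoint, and $I_i$ has mass at least $1-\delta$ under the Gaussian law $\mathcal N(i,1)$. We can therefore choose pairwise disjoint compact intervals $I_{ij}\subset I_i$ with
\[
\sum_j\bigl|\mathcal N(i,1)(I_{ij})-\Pi_k(i,j)\bigr|\leq2\delta.
\]
Choose bounded Lipschitz functions $\phi_k,\psi_k:\R\to\R$ with $\phi_k=i$ on $I_i$ and $\psi_k=j$ on $I_{ij}$. For $0<\theta<\min(\delta,1/4)$ and $\mu>0$, define
\[
b(k+t,x)=
\begin{cases}
\bigl(0,\ \mu(\phi_k(x_1)-x_2)\bigr),&0\leq t<\theta,\\
(0,0),&\theta\leq t<1-2\theta,\\
\bigl(\mu(\psi_k(x_2)-x_1),\ 0\bigr),&1-2\theta\leq t<1-\theta,\\
(0,\ -\mu x_2),&1-\theta\leq t<1.
\end{cases}
\]
The four phases copy the label to the second coordinate, add noise to it, write the new label in the first coordinate, and erase the second. The drift is Lipschitz in $x$ with linear growth. With $\sigma=\mathrm{Id}$, the law of $X(t)$ is absolutely continuous for $t>0$ by Girsanov's theorem, so $X$ spends zero time on $\partial\mathcal F$.

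We start the step from $x\in\mathcal B_i$ and measure time from $k$. Up to time $1-2\theta$, the coordinate $X^1$ is a Brownian motion. The event $\Omega$ that it stays in $I_i$ during this time has probability at least $1-\delta$. All points of $I_i$ have the sign of $i$, and so
\begin{equation}\label{eq:g}
\bigl|g_k(x)-C_2\one_{\{i>0\}}\bigr|\leq3C_2\delta\qquad(x\in\mathcal B_i).
\end{equation}

Let $\widetilde X$ solve the equation of the second coordinate on $[0,1-\theta]$, with the constant $i$ in place of $\phi_k(X^1)$. It is driven by $W^2$ alone and agrees with $X^2$ on $\Omega$. Let $\Omega_j$ be the event that $\widetilde X$ stays in $I_{ij}$ throughout the third phase, during which it has no drift. The variable $\widetilde X(1-2\theta)$ is Gaussian, with mean and variance
\[
i+(x_2-i)e^{-\mu\theta}\qquad\text{and}\qquad1-3\theta+\frac{1-e^{-2\mu\theta}}{2\mu}.
\]
Hence, for small $\theta$ and then all large $\mu$,
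\[
\sum_j\bigl|\PP(\Omega\cap\Omega_j)-\Pi_k(i,j)\bigr|\leq4\delta,
\]
uniformly in $k$, $i$ and $x\in\mathcal B_i$. On $\Omega\cap\Omega_j$ the equations in the last two phases are linear, and their solution is
\[
X(1)=(j,0)+e^{-\mu\theta}\bigl(X^1(1-2\theta)-j,\ \widetilde X(1-\theta)\bigr)+\Xi,
\]
where
\begin{align*}
\Xi^1&=\int_{1-2\theta}^{1-\theta}e^{-\mu(1-\theta-t)}\,dW^1(t)+W^1(1)-W^1(1-\theta),\\
\Xi^2&=\int_{1-\theta}^1e^{-\mu(1-t)}\,dW^2(t).
\end{align*}
The events $\Omega\cap\Omega_j$ and the middle term depend only on $W^1$ up to time $1-2\theta$ and on $W^2$ up to time $1-\theta$. They are thus independent of $\Xi$. For fixed $\theta$, the middle term is $O(e^{-\mu\theta})$ on these events. The components of $\Xi$ are independent centered Gaussians whose standard deviations are at least a constant times $\mu^{-1/2}$. Deleting the middle term therefore changes the law by $o(1)$ in total variation as $\mu\to\infty$. For large $\mu$, the transition law from every $x\in\mathcal B_i$ is within $O(\delta)$ of
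\[
\sum_j\Pi_k(i,j)\,\mathcal L\bigl((j,0)+\Xi\bigr).
\]

Both components of $\Xi$ have variance at most one, so $(j,0)+\Xi\in\mathcal B_j$ with probability at least $1-2\delta$. By coupling the steps successively, we can arrange that, outside an event of probability $O(K\delta)$,
\[
X_k=(Y_k,0)+\Xi_k\in\mathcal B_{Y_k}\qquad(0\leq k<K).
\]
Here $\Xi_0=0$, and the other $\Xi_k$ are independent copies of $\Xi$ that are independent of $Y$.

The sum in \eqref{eq:cost} is at most $K(C_1+C_2+c)$. By the coupling and \eqref{eq:g}, the cost of any control for $X$ differs by $O(\delta)$ from the cost, in the chain problem, of the same rule applied to the observations $(Y_k,0)+\Xi_k$. The implied constant depends only on $K,C_1,C_2,c$.

Applying an optimal control of the chain to the labels nearest to $X_k^1$ now gives $V\leq V^Y+O(\delta)$. Conversely, once all the $\Xi_k$ are fixed, an $m$-state controller applied to $(Y_k,0)+\Xi_k$ is an $m$-state controller for $Y$. This gives $V_m\geq V_m^Y-O(\delta)$, uniformly in $m$. Taking $\delta$ small completes the proof. \qed

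\end{document}
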